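# Non-Stationary Online Allocation of Reusable Resources: Cube-Root Regret from a Single Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** One historical sample per period is known to give poly-logarithmic regret in non-stationary allocation of consumable resources. We determine what it gives when resources are reusable. There are $m$ resources, each with capacity at least $c$, and $T$ independent queries from unknown distributions that may change arbitrarily. A query offers a reward for reserving a bounded number of resources over specified time intervals. Under a two-sided bound on reward densities, we give a posted-price policy with regret $O(T\log^2(mT)/c^{2/3})$. It needs no bound on durations or lead times, no finite set of types, no minimum arrival probability and no non-degeneracy. We also prove a lower bound of $\Omega(T/c^{2/3})$, which holds for one resource and known distributions. When capacity is proportional to the horizon, the minimax regret is therefore $\tilde\Theta(T^{1/3})$. Earlier guarantees for non-stationary reusable resources give $\tilde O(\sqrt T)$ in this regime, even with known distributions.

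## 1. Introduction

Hotel rooms, rental vehicles and cloud servers are lent and then returned. An operator who accepts a reservation gives up capacity for an interval of time, possibly far in the future. Demand moves with seasons and events, and the only relevant data may be a single earlier run of the same horizon.

For resources that never return, one run is very informative. Feng, Jiang and Wang (2026) obtain $O(\log^3T)$ regret from one sample per period, and Xu et al. (2026) obtain $O(\log^2T)$ in a related model. Feng, Jiang and Wang list reusable resources first among their open directions. Reusability changes the dimension of the problem. Every resource has a constraint on every date, so there are at least as many prices to learn as there are samples. We ask:

> *What is the best regret that one sample per period can guarantee for reusable resources under arbitrary non-stationarity?*

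### 1.1 Our Main Results and Contributions

**Theoretical Regret Guarantees.** We answer the question up to a squared logarithm.

> **Main Result.** *Under the reward condition of Assumption 1, the minimax regret is $\tilde\Theta(T/c^{2/3})$. One sample per period attains this rate (Theorem 1), and knowing the distributions does not improve it (Theorem 2).*

Thus poly-logarithmic regret does not extend to reusable resources, but the square-root rate can be beaten. When the optimal reward is of order $T$, the competitive ratio improves from $1-\tilde O(c^{-1/2})$ to $1-\tilde O(c^{-2/3})$. To our knowledge, this is new for arbitrary non-stationary demand even when the distributions are known. Some reward condition is necessary for the improvement (Example 1).

| Work | Resources | Information | Regret |
|---|---|---|---|
| Feng, Jiang and Wang (2026) | consumable | one sample | $O(\log^3T)$ |
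| Xu et al. (2026) | consumable | one sample | $O(\log^2T)$ |
| Feng, Niazadeh and Saberi (2022) | reusable | distributions | $\tilde O(T/c^{1/2})$ |
| Faw, Singla and Wang (2026), with a constraint per date | reusable | one sample | $\tilde O(T/c^{1/2})$ |
| This paper | reusable | one sample | $\tilde\Theta(T/c^{2/3})$ |

*Table 1. Non-stationary guarantees. The assumptions differ. In particular, the third and fourth rows need no density condition.*

**A Two-Account Algorithm Design.** The exponent has a simple explanation. Holding back $x$ units of capacity costs about $Tx/c$. Keeping the load within $x$ of a plan takes price corrections of order $1/x$, which cost about $T/x^2$. These balance at $x=c^{1/3}$.

The difficulty is to make the corrections for all dates at once, without knowing how demand responds and without overfitting the sample. We first compress the sample into sparse base prices. We then divide the capacity between two accounts. A *planner* chooses corrections through rare random transfers, so that its state reveals little about the sample. A *buffer* turns these transfers into posted prices and absorbs the unknown response.

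### 1.2 Other Related Literature

**Reusable Resources.** Levi and Radovanović (2010) analyze LP-based admission control, Chen, Levi and Shi (2017) treat advance reservations, and Baek and Ma (2022) treat networks. Losses below the square-root scale are known for stationary systems with known demand. Kim and Randhawa (2018) obtain cube-root losses for queues, and Balseiro, Ma and Zhang (2023) do so for reusable resources with smooth reward functions. The balance described above comes from this literature.

**Online Learning with Samples.** Balseiro et al. (2023) study single-sample allocation of one budget, and Ghuge, Singla and Wang (2025) study many budgets. Faw, Singla and Wang (2026) achieve a $1-O(\epsilon)$ ratio with $N$ budgets of size $\Omega(\epsilon^{-2}\log(N/\epsilon))$. Taking $N=mT$ gives their row of Table 1.

**Techniques.** The planner uses the volumetric barrier of Vaidya (1996), which Jézéquel, Ostrovskii and Gaillard (2022) applied to online learning. The buffer freezes coordinates as in Lovett and Meka (2015). We bound overfitting by conditioning on pairs of samples, following Steinke and Zakynthinou (2020). The lower bound embeds many copies of the logarithmic multisecretary gap (Lueker 1998, Bray 2024), using an information relaxation (Brown, Smith and Sun 2010).

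## 2. Preliminaries

There are $m$ resources and $T\ge2$ dates. Each constraint $j\in\mathcal J=[m]\times[T]$ has a known capacity $C_j\ge c\ge1$. A *leg* is one unit of one resource over an interval of dates.

In period $t\in[T]$, a query $(r_t,a_t)$ is drawn independently from an unknown distribution $G_t$. Its reward is $r_t\in[0,1]$. Its request $a_t\in\{0,1\}^{\mathcal J}$ is a sum of at most $d$ disjoint legs, which need not start on date $t$. The policy sees the query and irrevocably chooses $x_t\in\{0,1\}$, subject to $\sum_ta_tx_t\le C$ on every sample path. Before period 1, it receives one independent sample $(\hat r_t,\hat a_t)\sim G_t$ for every $t$.

**Assumption 1.** There are known constants $0<\alpha\le1\le\beta$ such that, given $a_t$, the law of $r_t$ on $(0,1]$ has a density satisfying
$$\alpha\,\mathbb P(r_t>z\mid a_t)\le f_t(z\mid a_t)\le\beta .$$
An atom at zero is allowed.

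For example, any density between $\alpha$ and $\beta$ on a support $[0,\bar r_t(a_t)]$ qualifies. Nothing relates one period to another.

**Regret.** We compare with the hindsight optimum:
$$\mathrm{Regret}=\mathbb E\max\Big\{\sum_tr_ty_t:\ \sum_ta_ty_t\le C,\ y\in\{0,1\}^T\Big\}-\mathbb E\sum_tr_tx_t .$$

**Notation.** The symbol $O(\cdot)$ hides absolute constants in all formal statements. Put
$$L=\ln(4mT),\qquad \eta=c^{-1/3},\qquad M=T/c^{2/3},\qquad \Gamma=\beta d^3L^2M .$$
For the upper bound, we may assume $c<T$, since otherwise every query fits. We may cap each $C_j$ at $T$. We may also assume that $\Gamma/T$ is below a small absolute constant, since regret never exceeds $T$. In particular, $dL\eta\le1$.

**Blocks.** A *block* is a leg whose interval is dyadic. Let $\mathcal V$ be the set of blocks, and let $U$ be the matrix that has them as columns. There are at most $2mT$ blocks, and each constraint lies in at most $2L$ of them. Splitting legs into maximal blocks gives vectors $\varphi(a)\in\{0,1\}^{\mathcal V}$ with
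$$U\varphi(a)=a,\qquad \|\varphi(a)\|^2\le4dL .$$

**Description Lengths.** Fix an alphabet of size $N<(4mT)^4$. For a subset $o$, let $e^{-\operatorname{len}(o)}$ be its probability when letters are included independently with probability $1/(N+1)$. We call this distribution the *prior*. It satisfies $\operatorname{len}(o)\le1+4L|o|$. A vector in $\{0,\dots,4mT^3\}^{\mathcal J}$ is encoded by the (index, value) pairs of its nonzero entries. Lengths of tuples add.

We will use the Donsker–Varadhan inequality: for bounded $X$,
$$\mathbb E_{\mathbb P}X\le \mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^X. \tag{1}$$
If $\mathbb Q$ replaces an encoded variable by an independent draw from the prior, that variable contributes at most its expected length to the divergence.

## 3. Two-Account Policy Framework

We use the following constants, which are not optimized:
$$R=10^4,\quad A=12,\quad B=64A(R+1)^2,\quad J=4B/A,\quad \ell_0=10^{-11},$$
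$$\gamma=10^4/\alpha,\qquad \omega=\sqrt{7L/\ell_0},\qquad \Lambda=2L(J+\omega+1)/\eta .$$
Each account keeps a reserve of $\Lambda$ units on every constraint.

### 3.1 Sparse Base Prices

Given prices $\lambda\in\mathbb R_{\ge0}^{\mathcal J}$ and a set $\mathcal D$ of discarded periods, define
$$Y_t=\varphi(\hat a_t)\mathbf 1\{\hat r_t>\lambda\cdot\hat a_t,\ t\notin\mathcal D\},\qquad X_t=\varphi(a_t)\mathbf 1\{r_t>\lambda\cdot a_t,\ t\notin\mathcal D\}.$$
Write $p(V)=\lambda\cdot UV$. Then $p(X_t)$ and $p(Y_t)$ lie in $[0,1]$.

**Lemma 1.** *From the samples, a randomized procedure that solves polynomially many linear programs finds an encoded pair $(\lambda,\mathcal D)$ with $\sum_tUY_t\le C-2\Lambda\mathbf 1$. With $\mathrm{slack}=\lambda\cdot(C-\sum_tUY_t)$, it satisfies*
$$\mathbb E\big[\mathrm{slack}+|\mathcal D|+\operatorname{len}(\lambda,\mathcal D)\big]=O(\Gamma).$$

We fix this pair from now on.

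### 3.2 The Planner

The planner holds a capacity vector $b$ and aims to cover half of the future sample demand. Let $\mathcal Y$ be a list of nonnegative vectors $Y_s$ with values $\rho_s=p(Y_s)\le1$. For every block $v$, append $J$ *spare* copies of $e_v/\eta$, each with value $\rho_s=0$.

For positive weights $u$ on the enlarged list, put $\chi(u_s)=u_s-1-\ln u_s$ and
$$F(u)=\sum_s\Big(A\chi(u_s)-\frac{\rho_su_s}2\Big)+B\ln\det\sum_su_s^2Y_sY_s^\top,$$
$$\Phi(b;\mathcal Y)=\lambda\cdot b+\min\Big\{F(u):\ \tfrac12\sum_su_sUY_s\le b\Big\}.$$
Set $\Phi=+\infty$ unless every coordinate of $b$ is positive. For $b>0$ and $V\ge0$ with $p(V)\le1$, define
$$\psi(x)=\Phi(b+xUV;\mathcal Y)-\Phi(b;\mathcal Y),\quad s_+=\frac{\psi(R)}R,\quad s_-=-\frac{\psi(-R)}R,\quad z=\max\{s_-,-1\}.$$

**Lemma 2.** *The program defining $\Phi$ is convex in $\ln u$, and $z\in[-1,1]$. If $g$ is the change in $\Phi(b;\mathcal Y)$ when $V$ is appended to $\mathcal Y$, then for every $\nu\in[0,1]$,*
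$$\nu s_+-g\le z+\tfrac12z^2+(\nu-\tfrac12)^2 .$$

Let $b_t$ be the planner's capacity in period $t$. We write $z_t(V)$ for the value of $z$ when $b=b_t$ and $\mathcal Y=(Y_s)_{s>t}$. Note that $z_t(0)=0$.

### 3.3 The Buffer

The buffer has a coefficient $w_s$ for every $s\in[T]\cup\mathcal V$, where we put $Y_v=e_v/\eta$ for a block $v$. A period $s$ is *frozen* if $|w_s|\ge1/8$, and a block $v$ is frozen if $|w_v|\ge\omega$. In period $t$, the *active* indices are the unfrozen blocks and the unfrozen periods $s>t$. Define
$$\Sigma_t=T^{-2}I+\sum_{s\text{ active}}Y_sY_s^\top,\qquad \ell_t(V)=V^\top\Sigma_t^{-1}V,\qquad \vartheta_t=\Sigma_t^{-1}\sum_{s\text{ active}}w_sY_s .$$
A vector $V$ is *light* if $\ell_t(V)\le\ell_0$.

To *deposit* $V$, add $\delta_s=Y_s^\top\Sigma_t^{-1}V$ to every active $w_s$. Direct calculation gives
$$\|\delta\|^2\le\ell_t(V),\qquad \Big\|V-\sum_s\delta_sY_s\Big\|\le\frac{\sqrt{\ell_t(V)}}T,\qquad \|w+\delta\|^2-\|w\|^2\le2\vartheta_t\cdot V+\ell_t(V). \tag{2}$$

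## 4. Cube-Root Regret by Adaptive Thresholds

**Algorithm 1: Two-Account Threshold Policy.** Compute $(\lambda,\mathcal D)$ by Lemma 1. Set $b_1=C/2$ and $w=0$. In each period $t$:

1. Put $\varphi_t=\varphi(a_t)$ and $p_t=\lambda\cdot a_t$. Let $o_t=1$ if $t\notin\mathcal D$ and $\varphi_t$ is light, and let $o_t=0$ otherwise.
2. If $o_t=0$, reject and set $n_t=0$. If $o_t=1$, accept exactly when $r_t$ exceeds
$$\pi_t=p_t-2\gamma\,\vartheta_t\cdot\varphi_t+6\gamma\,\ell_t(\varphi_t).$$
In that case, set $n_t=2$ if $\pi_t<0$, and $n_t=x_t$ otherwise.
3. Let $\nu_t=\frac12+w_t$ if $Y_t$ is light, and $\nu_t=0$ otherwise. Let $h_t=1+z_t(X_t)$.
4. Draw $Z_t\in\{+,-,0\}$, giving probability $\nu_t/R$ to $+$ and $h_t/R$ to $-$. Write $Z_t^\pm=\mathbf 1\{Z_t=\pm\}$.
5. Set $b_{t+1}=b_t+RU(Z_t^+Y_t-Z_t^-X_t)$, and deposit
$$V_t=(\nu_t-RZ_t^+)Y_t+o_t(RZ_t^-X_t-n_t\varphi_t).$$

The posted price does not depend on the current reward. The number $n_t\ge x_t$ counts the copies of the request charged to the buffer.

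The policy is well defined. Since $\sqrt{\ell_t(V_t)}\le2R\sqrt{\ell_0}<1/8$, inequality (2) keeps $|w_s|\le1/4$ for periods and $|w_v|\le\omega+1/8$ for blocks. Also, $h_t=0$ unless $b_t-RUX_t>0$, so $b_t$ stays positive.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is feasible and*
$$\mathrm{Regret}=O\Big(\frac{\beta d^3}{\alpha}\,\log^2(mT)\,\frac{T}{c^{2/3}}\Big).$$

**Performance Analysis.** Define the capacity abandoned in period $t$ by
$$E_t=(\tfrac12+w_t-\nu_t)Y_t+(1-o_t)RZ_t^-X_t\ge0,$$
and let $\bar\ell_t=\min\{1,\ell_t/\ell_0\}$. We track four quantities:
$$\mathcal R=\mathbb E\sum_t\big[(r_t-p_t)^+-r_tx_t+n_tp_t+p(E_t)\big],\qquad \mathcal W=\mathbb E\|w\|^2,$$
$$\mathcal H=\mathbb E\sum_t\big[z_t(X_t)^2+z_t(Y_t)^2\big],\qquad \mathcal L=\mathbb E\sum_t\big[\bar\ell_t(X_t)+\bar\ell_t(Y_t)\big].$$
Here $w$ is the final coefficient vector. The following lemmas are proved in Appendix B.

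**Lemma 3 (accounting).** *The policy is feasible, and $\mathrm{Regret}\le\mathcal R+\mathbb E[\lambda\cdot b_{T+1}]+O(\Gamma)$.*

**Lemma 4 (planner).** $\ \mathbb E[\lambda\cdot b_{T+1}]+\mathcal H/8\le2(\mathcal W+\mathcal L)+O(\Gamma)$.

**Lemma 5 (buffer).** $\ \mathcal R+\gamma\mathcal W\le(\mathcal H+3\mathcal L)/\alpha+O(\Gamma)$.

**Lemma 6 (freezing).** $\ \mathcal L\le360\,\mathcal W+O(\Gamma)$.

**Proof of Theorem 1.** Add $8/\alpha$ times Lemma 4 to Lemma 5, and use $\lambda\cdot b_{T+1}\ge0$. With Lemma 6, this gives
$$\mathcal R+\mathbb E[\lambda\cdot b_{T+1}]+\gamma\mathcal W\le\frac{16\mathcal W+19\mathcal L+O(\Gamma)}\alpha\le\frac{6856\,\mathcal W+O(\Gamma)}\alpha .$$
Since $\gamma=10^4/\alpha$, the terms in $\mathcal W$ can be dropped. Lemma 3 finishes the proof. ∎

## 5. Lower Bounds with Known Distributions

**Theorem 2.** *For every sufficiently large $c$ and every $T\ge8c$, there is an instance on which every online policy has regret $\Omega(T/c^{2/3})$, even if it knows the distributions. The instance has one resource with a constant capacity in $[c,2c]$, all requests start on arrival, and $d=\alpha=\beta=1$.*

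The proof is in Appendix C. Units return in batches, once every $\Theta(c^{2/3})$ periods, and each batch forces a constant loss.

The next example shows why Assumption 1 bounds the density from below all the way down to zero. A lower bound on the support alone, as in Assumption 1 of Feng, Jiang and Wang (2026), is not enough.

**Example 1.** Take one resource with integer capacity $c$, and divide time into cycles of $2c$ periods. Every query requests one unit until its cycle ends. The first $c$ rewards of a cycle are uniform on $[1/4,1/2]$. Each of the last $c$ is uniform on $[3/4,1]$ with probability $1/2$, and zero otherwise.

Suppose a policy accepts $y$ early queries, and then $N$ late rewards are positive. If $y+N<c$, hindsight can add $c-y-N$ early queries. If $y+N>c$, it can exchange $y+N-c$ early queries for late ones. Each operation gains at least $1/4$. Since $N$ is binomial and independent of $y$, we have $\mathbb E|y+N-c|=\Omega(\sqrt c)$. The regret is therefore $\Omega(T/\sqrt c)$.

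## 6. Conclusion and Future Directions

Under Assumption 1, non-stationary allocation of reusable resources has minimax regret $\tilde\Theta(T/c^{2/3})$, and one sample per period attains it. Three questions remain open. Our bounds differ by $\log^2(mT)$ and in their dependence on $d$, $\alpha$ and $\beta$. Our constants are large, so a practical policy with the same rate would be valuable. Finally, our queries announce their durations, and we have not treated durations that are revealed only on return.

## Appendix A. Missing Proofs in Section 3

### Proof of Lemma 1

Condition on the sampled requests, so that the sampled rewards remain independent. Put $C'=C-(2\Lambda+34\beta/\eta)\mathbf 1$. Since $\Gamma/T$ is small, $C'_j\ge c/2>\eta^{-2}$. Define
$$\Psi(\mu)=\mu\cdot C'+\sum_s(\hat r_s-\mu\cdot\hat a_s)^+ .$$
For $S\subseteq\mathcal J$, let $\mathrm{LP}(S)$ be the fractional optimum on the sample when only the constraints in $S$ are imposed, with capacities $C'$. By duality, it is the minimum of $\Psi$ over $\mu\ge0$ supported on $S$. Every minimizer has $\|\mu\|_1\le2T/c$.

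**Step 1: few rewards lie near an encoded price.** Let $O$ be an encoded random variable. For each value $o$, let $N_o$ be a sum of $[0,1]$-valued functions of distinct sampled rewards, with mean $\bar N_o$. Then $\mathbb Ee^{N_o-2\bar N_o}\le1$, so (1) gives
$$\mathbb EN_O\le\mathbb E\operatorname{len}(O)+2\,\mathbb E\bar N_O. \tag{3}$$
Let $N(\mu,x)$ count the samples with $\hat r_s>0$ and $|\hat r_s-\mu\cdot\hat a_s|\le x$. For fixed $\mu$, each sample is counted with probability at most $2\beta x$.

**Step 2: windows.** A resource used by at most $c/2$ samples cannot exceed $C'$, so we ignore it. At most $2dT/c$ resources remain. Partition the dates of each greedily into maximal intervals, called *windows*, on which at most $\eta^{-2}$ sampled requests are nonconstant.

The requests have at most $2dT$ changes between consecutive dates in total. Every window except a resource's last accounts for more than $\eta^{-2}$ changes, counting those at its right boundary. Hence there are at most $4dM$ windows. Each request is nonconstant on at most $2d$ of them.

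**Step 3: an initial support.** Let $\mu^*$ minimize $\Psi$ on the remaining constraints. Order these by resource and then by date, and let $P_j$ be the partial sums of $\mu^*/\eta$. For $\xi$ uniform on $[0,1)$, put
$$\tilde\mu_j=\eta\big(\lfloor P_j+\xi\rfloor-\lfloor P_{j-1}+\xi\rfloor\big).$$
Then $\mathbb E_\xi\tilde\mu=\mu^*$, the support of $\tilde\mu$ has size at most $2M+1$, and each request's price changes by at most $d\eta$.

A term of $\Psi$ not counted by $N(\mu^*,d\eta)$ is affine over the possible values of $\tilde\mu$. Also, $N(\mu^*,d\eta)\le N(\tilde\mu,2d\eta)$. Encoding $\tilde\mu/\eta$ and applying (3), we obtain
$$\mathbb E[\Psi(\tilde\mu)-\Psi(\mu^*)]\le d\eta\,\big(O(LM)+8\beta d\eta T\big)=O(\beta d^2M).$$
Let $S_0$ consist of the support of $\tilde\mu$ and one constraint from each window.

**Step 4: local search.** Put $\zeta=1/(2mT^2)$ and $\epsilon=\zeta/(T+1)$. Start from $S=S_0$. A *move* either adds a constraint to $S$, or swaps one for another in the same window. Make moves as long as one decreases $\mathrm{LP}(S)+|S|$ by more than $\epsilon$.

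The search ends after polynomially many moves, and $S$ still meets every window. Since $\mathrm{LP}(S)\ge\Psi(\mu^*)$ and $\mathrm{LP}(S_0)\le\Psi(\tilde\mu)$, Step 3 gives $\mathbb E|S|=O(\beta d^2M)$.

Let $y$ and $\mu$ be primal and dual optima for $\mathrm{LP}(S)$, with $y_s=0$ whenever $\hat r_s=0$. Define
$$\lambda=\zeta(\lceil\mu/\zeta\rceil+\mathbf 1),\qquad \mathcal B=\{s:\hat r_s>\lambda\cdot\hat a_s\}.$$
Encode $\lambda$ by $\lceil\mu/\zeta\rceil$, so that $\mathbb E\operatorname{len}(\lambda)=O(\beta d^2LM)$. We have $\lambda\ge\mu+\zeta\mathbf 1$ and $\|\lambda-\mu\|_1\le1/T\le\eta$. Complementary slackness gives $y_s=1$ on $\mathcal B$.

**Step 5: approximate feasibility.** For a window $W$, let $N_W$ be the number of samples that are counted by $N(\lambda,2\eta)$ and are nonconstant on $W$. We claim that
$$\sum_{s\in\mathcal B}\hat a_{s,j}\le C'_j+N_W+2/\eta\qquad(j\in W). \tag{4}$$
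This is clear for $j\in S$. Otherwise, choose $j'\in S\cap W$.

Suppose first that $\mu_{j'}\ge\epsilon$. Then $y$ makes constraint $j'$ tight. Transfer price $\delta=\min\{\eta,\mu_{j'}\}$ from $j'$ to $j$. The term of sample $s$ in $\Psi$ changes by $-\delta y_s(\hat a_{s,j}-\hat a_{s,j'})$, plus at most $\delta$ if $s$ is counted by $N_W$. Hence $\Psi$ changes by at most
$$\delta\Big(C'_j-\sum_sy_s\hat a_{s,j}+N_W\Big).$$
If $\delta=\mu_{j'}$, the new prices are available after a swap, so the change is at least $-\epsilon\ge-\delta$. Otherwise $\delta=\eta$ and they are available after an addition, so the change is at least $-2$. Both cases give (4).

Now suppose that $\mu_{j'}<\epsilon$. Raise $\mu_j$ to $\zeta$, and then set $\mu_{j'}$ to zero. This changes $\Psi$ by at most $\zeta(C'_j-\sum_{s\in\mathcal B}\hat a_{s,j})+T\epsilon$. The new prices are available after a swap, so the change is at least $-\epsilon$. The load of $\mathcal B$ on $j$ is therefore at most $C'_j+1$.

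**Step 6: exact feasibility.** Let $\mathcal C$ be the set of windows with $N_W>32\beta/\eta$, and let $N^*=\sum_{W\in\mathcal C}N_W$. Encode each window by its first constraint. Apply (3) to $N^*/(2d)$ with $O=(\lambda,\mathcal C)$:
$$\mathbb EN^*\le2d\,(\mathbb E\operatorname{len}(\lambda)+1)+(8dL+8\beta/\eta)\,\mathbb E|\mathcal C|.$$
The last term is at most $\mathbb EN^*/2$, because $dL\le1/\eta$. Thus $\mathbb EN^*=O(\beta d^3LM)$.

Start with $\mathcal D=\emptyset$. While the load of $\mathcal B\setminus\mathcal D$ on some $j$ exceeds $C_j-2\Lambda$, add to $\mathcal D$ a member of $\mathcal B\setminus\mathcal D$ that covers the whole window of $j$. Such a member exists because the load exceeds $\eta^{-2}$. By (4), only windows in $\mathcal C$ cause removals, and each causes at most $N_W$. Hence $|\mathcal D|\le N^*$ and $\mathbb E\operatorname{len}(\mathcal D)=O(\Gamma)$.

**Step 7: slack.** Complementary slackness gives $\mu\cdot C'=\sum_sy_s\,\mu\cdot\hat a_s$, and each summand is at most 1. A sample outside $\mathcal B$ with $y_s>0$ satisfies $\mu\cdot\hat a_s\le\hat r_s\le\lambda\cdot\hat a_s$. Therefore
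$$\mathrm{slack}\le(\lambda-\mu)\cdot C+\mu\cdot(C-C')+N(\lambda,1/T)+|\mathcal D|.$$
The first term is at most 1, and the second is $O((L^{3/2}+\beta)M)$. By (3), the third has mean at most $\mathbb E\operatorname{len}(\lambda)+4\beta$. All four terms have mean $O(\Gamma)$. ∎

### Proof of Lemma 2

By the Cauchy–Binet formula, the log-determinant is a log-sum-exp of linear functions of $\ln u$. The other terms and the constraints are also convex in $\ln u$. The spare vectors give
$$B\ln\det\sum_su_s^2Y_sY_s^\top\ge\frac A2\sum_{s\text{ spare}}\ln u_s .$$
So $F$ is coercive in $\ln u$, and the minimum is attained.

It follows that $\Phi$ is convex in $b$, and $\Phi-\lambda\cdot b$ is nonincreasing in $b$. Hence $s_-\le s_+\le1$, and $\psi(-x)\ge-x$ for $x\ge0$.

Let $(u_0,u)$ be optimal after $V$ is appended, with $u_0$ the weight of $V$. From now on $F$ denotes the objective without $V$. Put
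$$\Sigma=\sum_{s\ne0}u_s^2Y_sY_s^\top,\qquad \Sigma'=\Sigma+u_0^2VV^\top,\qquad \ell=V^\top\Sigma^{-1}V.$$
The optimal value with $V$ appended is
$$\lambda\cdot b-\tfrac12u_0\,p(V)+F(u)+A\chi(u_0)+B\ln(1+u_0^2\ell). \tag{5}$$

Decreasing any weight preserves feasibility. So for every index, including $0$ with $Y_0=V$,
$$(A-\rho_s/2)u_s-A+2B\,u_s^2Y_s^\top(\Sigma')^{-1}Y_s\le0 .$$
At index $0$, this gives $u_0\le2$ and $u_0^2\ell\le A/B$. Therefore $\Sigma'\preceq2\Sigma$, and $u_s^2Y_s^\top\Sigma^{-1}Y_s\le A/B$ for every $s$.

**Case 1: $u_0<1/2$.** By (5), $g\ge\psi(-u_0/2)+A\chi(1/2)\ge2$. Thus $\nu s_+-g\le-1\le z+z^2/2$.

**Case 2: $u_0\ge1/2$.** Put $K=R+1$ and
$$\delta_s=2Ku_sY_s^\top\Sigma^{-1}V,\qquad u_s^\pm=u_s(1\pm\delta_s).$$
Then $\sum_s\delta_s^2=4K^2\ell\le1/4$, and replacing $u$ by $u^\pm$ changes consumption by $\pm KUV$. By concavity of $\ln\det$,
$$\frac{F(u^+)+F(u^-)}2-F(u)\le-\frac A2\sum_s\ln(1-\delta_s^2)+B\sum_s\delta_s^2u_s^2Y_s^\top\Sigma^{-1}Y_s\le2A\sum_s\delta_s^2=\frac{B\ell}8 .$$
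This is at most $B\ln(1+u_0^2\ell)$. So (5) and convexity of $\psi$ give
$$g\ge A\chi(u_0)+\frac{\psi(K-u_0/2)+\psi(-K-u_0/2)}2\ge A\chi(u_0)+\frac{K-u_0/2}2(s_+-s_-)-\frac{u_0}2s_- .$$
In particular, $s_-$ is finite. Since $\nu\le(K-1)/2$, $s_-\le z$ and $\chi(u_0)\ge(u_0-1)^2/4$,
$$\nu s_+-g\le z+(\nu-\tfrac12)z+\frac{u_0-1}2z-3(u_0-1)^2\le z+\frac{z^2}2+(\nu-\tfrac12)^2 .\qquad∎$$

## Appendix B. Missing Proofs in Section 4

Lemmas 4 and 6 use the following symmetry. For each $t$, list the sampled query and the real query in an order set by an independent fair sign $\varepsilon_t$. Let $\mathcal P$ be the resulting list of pairs. The two queries in a pair are independent and identically distributed, so $\varepsilon$ is uniform given $\mathcal P$. Together, $(\mathcal P,\varepsilon)$ determine all the queries.

### Proof of Lemma 3

The coefficient $w_t$ does not change from period $t$ onward. By definition,
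$$n_t\varphi_t+E_t+R(Z_t^+Y_t-Z_t^-X_t)+V_t=(\tfrac12+w_t)Y_t .$$
By (2), $\sum_tV_t$ differs from $\sum_{s\in[T]}w_sY_s$ by at most $(\omega+1)/\eta$ in each coordinate. Summing over $t$ and applying $U$ gives
$$\sum_tn_ta_t+\sum_tUE_t+b_{T+1}=\tfrac12\Big(C+\sum_tUY_t\Big)+\mathrm{err},\qquad\|\mathrm{err}\|_\infty\le\Lambda. \tag{6}$$
The right side is at most $C$ by Lemma 1. Since $x_t\le n_t$, the policy is feasible.

We have $\mathrm{slack}\ge2\Lambda\|\lambda\|_1$. Multiplying (6) by $\lambda$ therefore yields
$$\lambda\cdot C\le\mathrm{slack}+\lambda\cdot b_{T+1}+\sum_t\big(n_tp_t+p(E_t)\big).$$
By weak duality, the hindsight optimum is at most $\lambda\cdot C+\sum_t(r_t-p_t)^+$. The regret bound follows. ∎

### Proof of Lemma 4

Write $\Phi_t=\Phi(b_t;(Y_s)_{s\ge t})$ and $\mathcal N=\mathbb E\sum_t(\nu_t-\frac12)^2$. By the definition of $\nu_t$, we have $\mathcal N\le\mathcal W+\mathcal L$.

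**Endpoints.** With only spare vectors, $F$ is stationary when all weights equal $1/2$. By convexity, this gives its unconstrained minimum $F_0$. Thus $\Phi_{T+1}\ge\lambda\cdot b_{T+1}+F_0$.

In period 1, give weight $1/2$ to the spare vectors and weight 1 to the samples. This is feasible by Lemma 1, because the spare vectors use at most $\Lambda$ of each constraint. Using $\ln\det(I+\Sigma)\le\operatorname{tr}\Sigma$, we get
$$\Phi_1\le F_0+\mathrm{slack}/2+4BdLM .$$

**Drift.** We have $h_ts_-(X_t)=z_t(X_t)+z_t(X_t)^2$, where the left side is read as zero when $h_t=0$. Define
$$\Delta_t=\big(z_t(Y_t)+\tfrac34z_t(Y_t)^2\big)-\big(z_t(X_t)+\tfrac34z_t(X_t)^2\big).$$
Averaged over $Z_t$, the increment $\Phi_{t+1}-\Phi_t$ equals $\nu_ts_+(Y_t)-g(Y_t)-h_ts_-(X_t)$. By Lemma 2, this is at most
$$\Delta_t-\tfrac14\big(z_t(X_t)^2+z_t(Y_t)^2\big)+(\nu_t-\tfrac12)^2 .$$
Summing over $t$ gives
$$\mathbb E[\lambda\cdot b_{T+1}]+\mathcal H/4\le\mathbb E\sum_t\Delta_t+\mathcal N+O(\Gamma). \tag{7}$$
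Since $|z_t|\le1$, we also have $\mathbb E\sum_t\Delta_t^2\le7\mathcal H$.

**Overfitting.** Let $\mathbb P$ be the law of $(\mathcal P,\varepsilon,\lambda,\mathcal D,Z)$. Define $\mathbb Q$ by keeping the law of $(\mathcal P,\varepsilon)$ and making two changes:

- $(\lambda,\mathcal D)$ is drawn independently from the prior.
- Each $Z_t$ is drawn independently, with probability $1/(2R)$ for $+$ and $1/R$ for $-$.

Under $\mathbb Q$, define $X_t,Y_t,b_t,z_t$ by the same formulas, with $z_t=0$ if $b_t$ is not positive. The chain rule, with each transfer's divergence bounded by its chi-square divergence, gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le O(\Gamma)+\frac3R(\mathcal N+\mathcal H).$$

Under $\mathbb Q$, condition on $\mathcal P,\lambda,\mathcal D,Z$ and on the signs of the periods with $Z_t\ne0$. *This fixes every $b_t$.* The remaining signs are still independent and fair. For a period with $Z_t=0$, the quantity $\Delta_t$ is $\varepsilon_t$ times a function of later signs. Integrating the signs in increasing order of $t$ gives
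$$\mathbb E_{\mathbb Q}\exp\sum_{t:Z_t=0}\Big(\frac{\Delta_t}{100}-\frac{\Delta_t^2}{2\cdot100^2}\Big)\le1 .$$
By (1),
$$\mathbb E\sum_{t:Z_t=0}\Delta_t\le O(\Gamma)+0.03\,\mathcal N+0.065\,\mathcal H .$$

Under $\mathbb P$, the value of $\Delta_t$ is determined before $Z_t$ is drawn. The left side therefore equals
$$\Big(1-\frac3{2R}\Big)\mathbb E\sum_t\Delta_t-\frac1R\,\mathbb E\sum_t\big(\nu_t-\tfrac12+z_t(X_t)\big)\Delta_t .$$
The last expectation has absolute value at most $\mathcal N+4.5\,\mathcal H$. Hence $\mathbb E\sum_t\Delta_t\le O(\Gamma)+\mathcal N+\mathcal H/8$. Substituting into (7) proves the lemma. ∎

### Proof of Lemma 5

Condition on the samples, the history before period $t$, and $a_t$. We bound the expected *cost* of period $t$, defined as its summand in $\mathcal R$ plus $\gamma$ times the increase in $\|w\|^2$. A period in $\mathcal D$ costs at most 1, so suppose $t\notin\mathcal D$.

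Put $I=\mathbf 1\{r_t>p_t\}$ and $q=\mathbb EI$. Let $h=1+z_t(\varphi_t)$ if $q>0$, and $h=1$ otherwise. Then $h_tX_t=hI\varphi_t$, and
$$\mathbb E_{Z_t}V_t=o_t(hI-n_t)\varphi_t,\qquad \mathbb E_{Z_t}\ell_t(V_t)\le3R\ell_0\,\bar\ell_t(Y_t)+6o_t(RI+n_t)\,\ell_t(\varphi_t).$$
Apply the last inequality in (2). The terms involving $Y_t$, including its part of $p(E_t)$, cost at most $(1+3\gamma R\ell_0)\bar\ell_t(Y_t)$.

If $o_t=0$, the remaining cost is $\mathbb E[(r_t-p_t)^++hIp_t]\le2q=2\,\mathbb E\bar\ell_t(X_t)$.

If $o_t=1$, the remaining cost is at most
$$\mathbb E(r_t-p_t)^+-\mathbb E[r_tx_t-n_t\pi_t]+2\gamma hq\,\vartheta_t\cdot\varphi_t+6\gamma Rq\,\ell_t(\varphi_t). \tag{8}$$
Let $Q(u)=\inf\{y\ge0:\mathbb P(r_t>y)\le u\}$, so that $Q(u)=0$ for $u\ge1$. Then $\mathbb E(r_t-p_t)^+=\int_0^q(Q(u)-p_t)\,du$. For either sign of $\pi_t$,
$$\mathbb E[r_tx_t-n_t\pi_t]=\int_0^2(Q(u)-\pi_t)^+du\ge\int_0^{hq}(Q(u)-\pi_t)\,du .$$
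Substitute the formula for $\pi_t$. The terms in $\vartheta_t$ cancel, and (8) is at most
$$\int_q^{hq}(p_t-Q(u))\,du+7\gamma Rq\,\ell_t(\varphi_t).$$

This vanishes if $q=0$. Otherwise, Assumption 1 says that $e^{\alpha y}\mathbb P(r_t>y)$ is nonincreasing for $y\ge0$. Hence $p_t-Q(u)\le\alpha^{-1}\ln(u/q)$ for $u>q$, and the reverse inequality holds for $u<q$. The integral is therefore at most
$$\frac q\alpha(h\ln h-h+1)\le\frac q\alpha(h-1)^2=\frac{\mathbb Ez_t(X_t)^2}\alpha .$$
Finally, $q\,\ell_t(\varphi_t)=\ell_0\,\mathbb E\bar\ell_t(X_t)$ and $7\gamma R\ell_0\le1/\alpha$. Summing over $t$ and using $\mathbb E|\mathcal D|=O(\Gamma)$ proves the lemma. ∎

### Proof of Lemma 6

Let $\mathcal F$ and $\mathcal F_0$ be the periods and the blocks that are frozen at the end. A frozen coefficient never changes again, so no other index was ever frozen. Set $\kappa_s=0$ for $s\in\mathcal F$, and let $\kappa_s$ be an independent fair bit for every other period. Define
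$$\tilde\Sigma_t=T^{-2}I+\eta^{-2}\sum_{v\notin\mathcal F_0}e_ve_v^\top+\sum_{s>t}\kappa_sY_sY_s^\top,\qquad \tilde\ell_t(V)=\min\{1,V^\top\tilde\Sigma_t^{-1}V/\ell_0\}.$$
Then $\tilde\Sigma_t\preceq\Sigma_t$, so $\bar\ell_t\le\tilde\ell_t$. The matrix determinant lemma, the bound $\min\{1,x\}\le2\ln(1+x)$ and Hadamard's inequality give
$$\sum_t\kappa_t\tilde\ell_t(Y_t)\le\frac2{\ell_0}\ln\frac{\det\tilde\Sigma_0}{\det\tilde\Sigma_T}\le\frac2{\ell_0}\big(4dLM+|\mathcal F_0|\ln(1+T^3)\big). \tag{9}$$

Let $\mathbb Q$ keep the law of $(\mathcal P,\varepsilon)$, draw $(\lambda,\mathcal D,\mathcal F_0)$ independently from the prior, and make all $\kappa_s$ independent fair bits. By convexity of divergence, the true law of these variables has divergence from $\mathbb Q$ at most
$$O(\Gamma)+4L\,\mathbb E|\mathcal F_0|+(\ln2)\,\mathbb E|\mathcal F|.$$

Under $\mathbb Q$, fix $\mathcal P,\lambda,\mathcal D,\mathcal F_0$ and $(\varepsilon_s,\kappa_s)_{s>t}$. Then $\sigma_t=\tilde\ell_t(X_t)+\tilde\ell_t(Y_t)$ is fixed, and $\kappa_t\tilde\ell_t(Y_t)$ has mean $\sigma_t/4$. Since $e^{-x}\le1-x/2$ on $[0,1]$, integrating in increasing order of $t$ gives
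$$\mathbb E_{\mathbb Q}\exp\sum_t\big(\sigma_t/8-\kappa_t\tilde\ell_t(Y_t)\big)\le1 .$$
Combining (1) and (9), with $\omega^2=7L/\ell_0$, we obtain
$$\mathcal L/8\le O(\Gamma)+\mathbb E\big[\omega^2|\mathcal F_0|+(\ln2)|\mathcal F|\big].$$
Since $\|w\|^2\ge\omega^2|\mathcal F_0|+|\mathcal F|/64$, the last expectation is at most $45\,\mathcal W$. ∎

## Appendix C. Missing Proof in Section 5

### Proof of Theorem 2

**The instance.** Put
$$H=\big\lfloor(c/(3e^{24}))^{1/3}\big\rfloor,\qquad k=2\lceil c/H\rceil,\qquad G=\lfloor T/k\rfloor .$$
The capacity is $C=Hk/2\in[c,2c]$. We have $k\ge6e^{24}H^2$, $k=O(c^{2/3})$ and $G\ge2H$.

Divide the first $Gk$ periods into consecutive groups of $k$. Later rewards are zero. A query of group $g$ requests one unit from its arrival through date $k\min\{g+H-1,G\}$.

Call the dates $jk$ with $H\le j\le G$ *checkpoints*. Each is covered by exactly $H$ groups. Let $p_g\le1/2$ be the number of checkpoints covered by group $g$, divided by $2H$. A query of group $g$ has reward $(p_g+y_t)^+$, where the $y_t$ are independent and uniform on $[-1/2,1/2]$. Assumption 1 holds with $\alpha=\beta=1$. Write
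$$P=\frac k2\sum_gp_g=\frac{C(G-H+1)}{2H}.$$

**Hindsight.** Accepting the $k/2$ queries with the largest $y_t$ in each group is feasible. The expected sum of these values of $y_t$ in one group is $k^2/(8(k+1))\ge(k-1)/8$. So the expected hindsight optimum is at least
$$P+G(k-1)/8. \tag{10}$$

**Online policies.** In each group $g\ge H$, define a martingale $\theta$ starting at zero. Consider a period $t$ that is followed by $n$ further periods of its group. If $n\ge6H^2$ and $|\theta|\le1/(4H)$, add $y_t/n$ to $\theta$. Otherwise leave it unchanged. Let $\theta_t$ be the value after period $t$, and put $\theta_t=0$ in the groups $g<H$. Always $|\theta_t|\le1/(3H)$.

Give checkpoint $jk$ the nonnegative multiplier $1/(2H)+\theta_{jk}$. Given the history through period $t$, the multipliers covered by query $t$ have expected sum $p_g+\theta_t\ge0$. Add the multipliers times the unused capacities to the reward, and take expectations. This shows that every online policy earns at most
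$$P+\sum_t\mathbb E\big[x_t(r_t-p_g-\theta_t)\big]\le P+\sum_t\mathbb E(y_t-\theta_t)^+. \tag{11}$$

Let $\theta$ be the value before period $t$. Let $\delta=1/n$ if an update occurs, and $\delta=0$ otherwise. Then
$$\mathbb E\big[(y_t-\theta_t)^+\mid\theta\big]=\frac{1-\delta}8-\frac\theta2+\frac{\theta^2}{2(1-\delta)}\le\frac{1-\delta}8-\frac\theta2+\theta^2 .$$
The linear term has mean zero. An update lowers the current bound by $1/(8n)$. It also adds variance $1/(12n^2)$ in each of the $n$ later periods of the group. Its net effect is $-1/(24n)$.

Throughout the group, $\mathbb E\theta^2\le1/(60H^2)$. By Chebyshev's inequality, each period with $n\ge6H^2$ updates with probability at least $1/2$. A group $g\ge H$ therefore contributes to the last sum in (11) at most
$$\frac k8-\frac1{48}\ln\frac{k}{6H^2}\le\frac k8-\frac12 .$$
Every other group contributes $k/8$. Comparing with (10),
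$$\mathrm{Regret}\ge\frac{G-H+1}2-\frac G8\ge\frac G8=\Omega\Big(\frac T{c^{2/3}}\Big).\qquad∎$$
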